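# HOW MANY EXTRA OBSERVATIONS REPLACE A DEMONSTRATION? CONSISTENCY THRESHOLDS FOR LOCALIZATION ACROSS CHANGE MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context change-point localization uses solved sequences to learn which of $K$ mechanisms generated a query of length $T$. Existing bounds say when such demonstrations suffice. We ask when they are necessary, for i.i.d. segments and a uniform interior change point independent of the segment laws. We first prove that Gaussian mean-shift localization in unrestricted dimension is universal: it approximates every finite statistical experiment indexed by the change point. Consequently, two mechanisms can each permit almost exact localization while their mixture permits almost none without demonstrations. We then find the order of the number $s$ of extra query observations that removes this obstruction. Fix $K\ge2$, and suppose that an oracle knowing the mechanism has root mean squared error at most $w$, where $1\le w=o(T)$. Relative consistency without demonstrations is guaranteed exactly when $s\gg w^2/T$ for Gaussian mean shifts of unrestricted dimension, and exactly when $s\gg w$ for general segment laws. When $s$ is of smaller order, the worst-case risk approaches that of ignoring the data. The results are information-theoretic, and the hard mechanisms depend on $T$.

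## 1 INTRODUCTION

A sequence with a change carries evidence about the kind of change it contains. If each of two mechanisms has an accurate localizer, one expects to be able to run both and keep the split at which the segments visibly differ. Solved examples would then be a convenience. This suggests a question: can demonstrations be indispensable when every mechanism, taken alone, is easy to localize?

Anonymous (2027) introduced In-Context Change-Point Localization (ICCP). Their Theorem 4.4 bounds the Bayes risk by the within-mechanism minimax risk plus a type-identification error. Their consistency theorem assumes that the first term vanishes, in condition (C3), and separately that the second does, in (C2). Their Appendix G.3 leaves the necessity of the latter condition open. In their Gaussian simulations, context improves on a query-only predictor by about ten percent.

We show that context can account for essentially all of the achievable accuracy, even for Gaussian mean shifts. The location can be readable from the sample mean while the order of the observations reveals almost nothing, so no proposed split can be verified. We also show that this effect cannot survive a slightly longer observation of the query. Our contributions are:

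1. We prove that, at every length $T$ and in sufficiently high dimension, any finite experiment indexed by the change point is approximated by a Gaussian mean-shift mechanism. This gives localization without detection. It also shows that the best identification error free of separation conditions has order $\min\{1,\log K/(k+1)\}$ for $k$ demonstrations.
2. We construct two mechanisms, each with error at most $w$, whose mixture stays near chance level after a small multiple of $w^2/T$ extra observations (Gaussian) or $w$ extra observations (finite alphabet). When $w=o(T)$, one demonstration restores consistency.
3. For fixed $K$, i.i.d. segments, an independent uniform change point and $1\le w=o(T)$, we prove that both scales are optimal. In particular, for Gaussian mean shifts with $w=o(\sqrt T)$, *one* extra observation guarantees consistency in every dimension, whereas zero extra observations do not.

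Section 3 defines the model, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 RELATED WORK

**Change-point analysis.** Minimax detection and localization are well understood for classes described by jump size and sparsity (Liu et al., 2021; Verzelen et al., 2023). Cui et al. (2025) combine mean and covariance procedures, and Li et al. (2024) learn detectors from labeled sequences. The closest general reduction is that of Pilliat et al. (2020), who turn local homogeneity tests into a localizer. Hore & Ramdas (2026) use window exchangeability tests to put a valid confidence interval around any estimator, with length guarantees under a signal-to-noise condition on a score. Our upper bounds also aggregate window tests. The new step is to obtain powerful tests from localization accuracy alone, which our examples show to be impossible without extra observations.

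**In-context learning.** The identification bound of Anonymous (2027) adapts that of Wakayama & Suzuki (2026), and both require separated types. Information-theoretic arguments give excess-risk bounds without separation (Xu & Raginsky, 2022). We use that known argument for the upper half of Corollary 4.3.

**Encoding and simulation.** Our constructions borrow oscillating perturbations from deconvolution lower bounds (Fan, 1991), affine randomized encodings from cryptography (Applebaum et al., 2014), and subset-by-subset secret sharing (Ito et al., 1989). Adding calibrated noise to simulate another Gaussian experiment is familiar from data fission (Leiner et al., 2025).

## 3 LOCALIZATION FRAMEWORK

### 3.1 Tasks and Prompts

Fix $\kappa\in(0,1/2)$ and let $G=\mathbb Z\cap[\kappa T,(1-\kappa)T]$, assumed nonempty. This set is invariant under $t\mapsto T-t$.

**Definition 3.1 (Model with i.i.d. segments).** A model consists of type probabilities $\alpha_1,\dots,\alpha_K$ and priors $\Pi_1,\dots,\Pi_K$ on pairs of distributions on a standard Borel space.

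1. **Type.** Draw $I\sim\alpha$.
2. **Task.** Draw $(P,Q)\sim\Pi_I$ and, independently, $\tau$ uniform on $G$.
3. **Sequence.** Draw independent observations with $X_t\sim P$ for $t\le\tau$ and $X_t\sim Q$ for $t>\tau$.
4. **Prompt.** The prompt $\mathcal P^k$ contains $k$ solved pairs $(X_{1:T},\tau)$ and one query $X_{1:T}$, generated independently given $I$.

The model is *Gaussian* if always $P=\mathcal N(\theta_0,I_d)$ and $Q=\mathcal N(\theta_1,I_d)$, for some finite $d$.

This is a special case of Definition 3.1 of Anonymous (2027), with the location prior used in their simulations.

### 3.2 Risks

Define the risks with demonstrations, with the type revealed, and with $s$ extra observations by

$$R_{\mathrm{PV},k}=\mathbb E\operatorname{Var}(\tau/T\mid\mathcal P^k),\qquad R_{\mathrm{or}}=\mathbb E\operatorname{Var}(\tau/T\mid X_{1:T},I),\qquad R^{+s}=\mathbb E\operatorname{Var}(\tau/T\mid X_{1:T+s}).$$

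In $R^{+s}$ there are no demonstrations, and the same query is observed for $s$ further steps. These are Bayes risks, so lower bounds on them hold for every architecture and any amount of independent pretraining. The chance-level risk is $v_T=\operatorname{Var}(\tau/T)$, which tends to $(1-2\kappa)^2/12$.

Let $\mathcal F_i$ be the set of tasks $(P,Q,\tau)$ that type $i$ can generate. Let $\mathcal R_T(\mathcal F_i)$ be its minimax risk from $X_{1:T}$ under the loss $(\widehat\tau-\tau)^2/T^2$. Then $R_{\mathrm{or}}\le\max_i\mathcal R_T(\mathcal F_i)$. Our examples control the minimax risks, while our upper bounds require only control of $R_{\mathrm{or}}$.

## 4 RISK ANALYSIS WITH AND WITHOUT DEMONSTRATIONS

### 4.1 Universality of Gaussian Mean Shifts

**Theorem 4.1 (Universality).** *Fix $T$, a finite set $\mathcal Y$, and $\varepsilon>0$. There exist a dimension $d$, a $\mathcal Y$-valued function $\mathsf D$ of the sample mean, and mixtures $\mathsf S_y$, $y\in\mathcal Y$, of the no-change laws $\mathcal N(\theta,I_d)^{\otimes T}$, with the following property. For any distributions $(\nu_t)_{t\in G}$ on $\mathcal Y$, there is a Gaussian mechanism with $\theta_0\ne\theta_1$ such that, for every $t\in G$,*

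$$\mathrm{TV}\big(\mathrm{Law}(\mathsf D\mid\tau=t),\,\nu_t\big)\le\varepsilon,\qquad \mathrm{TV}\Big(\mathrm{Law}(X_{1:T}\mid\tau=t),\,\sum_y\nu_t(y)\mathsf S_y\Big)\le\varepsilon. \tag{1}$$

*Moreover, under each individual task with change point $t$, $\mathsf D$ lies in the support of $\nu_t$ with probability at least $1-\varepsilon$.*

Observing the sequence is thus equivalent, up to $\varepsilon$, to observing one draw from $\nu_\tau$. Taking $\nu_t$ to be the point mass at $t$ gives the first consequence.

**Corollary 4.2 (Localization without detection).** *For every $T$ and $\varepsilon>0$, there is a Gaussian mechanism whose change point is recovered exactly with probability at least $1-\varepsilon$ under every task. Yet any test with level $a$ under all constant-mean sequences has power at most $a+\varepsilon$, averaged over the mechanism.*

**Corollary 4.3 (Identification error without separation).** *Every model with at most $K$ types satisfies $R_{\mathrm{PV},k}\le R_{\mathrm{or}}+\log K/(2k+2)$. Conversely, for every $T$, $K\ge2$, $k\ge0$ and $\varepsilon>0$, some Gaussian model with at most $K$ types has*

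$$\max_i\mathcal R_T(\mathcal F_i)\le\varepsilon,\qquad R_{\mathrm{PV},k}\ge\frac{v_T}{e}\min\Big\{1,\frac{\lfloor\log_2K\rfloor}{k+1}\Big\}-\varepsilon .$$

The lower bound does not decay with $T$. Hence (C3) alone cannot make the Bayes risk vanish at bounded context length, even for two types.

### 4.2 Lower Bounds with Extra Observations

**Theorem 4.4 (Two mechanisms that need a demonstration).** *Let $0<w\le T$ and $0<\eta\le1/11$, and let $s\ge0$ be an integer. There is a model with two equally likely types such that*

$$\max_i\mathcal R_T(\mathcal F_i)\le\frac{w^2}{T^2},\qquad R_{\mathrm{PV},1}\le\frac{w^2}{T^2}+\frac{4w+1}{|G|},\qquad R^{+s}\ge(1-8\eta)v_T, \tag{2}$$

*in each of the following cases.*

*(a) If $s<\eta^2w^2/T$, the model can be Gaussian, with $d=\lceil C_0\exp\{2T^2/(\eta w)^2\}\rceil$ for an absolute constant $C_0$.*

*(b) If $s<\eta w$, the observations can take values in a finite subset of $\mathbb R$.*

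The intuition for (a) is as follows. A coordinate has mean $U+a_t\epsilon\cos(\omega U)$, where $U$ is a random baseline and $a_t$ is a step function. Contrasts between times respond to the amplitude $\epsilon$ of the perturbation. The distribution of the sample mean responds to its derivative, of size $\omega\epsilon$. At length $n$, noise damps both responses by about $e^{-\omega^2/2n}$. A large $\omega$ therefore reveals the average of $a_t$ and hides the order, until extra observations weaken the damping.

### 4.3 Upper Bounds with Extra Observations

No other construction resists longer, in order of magnitude.

**Theorem 4.5 (Localization without demonstrations).** *There are $x_0,C>0$, depending only on $\kappa$, with the following property. Consider a model with $K$ types and $R_{\mathrm{or}}\le w^2/T^2$. Let $0<x\le\min\{x_0,1/K\}$ and $1\le w\le x^{10}T$. Then $R^{+s}\le Cx$ if either*

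*(a) the model is Gaussian and $s\ge x^{-14}w^2/T$, or*

*(b) the model is arbitrary and $s\ge x^{-2}w$.*

The theorem assumes nothing about dimension, jump size, smoothness or type separation. Oracle accuracy is needed only at the single length $T$. We have not optimized the powers of $x$.

### 4.4 Thresholds for Relative Localization Consistency

Let $\mathcal W_{\mathrm{iid}}(T,w,s)$ be the supremum of $R^{+s}$ over models with at most $K$ types and $R_{\mathrm{or}}\le w^2/T^2$. Let $\mathcal W_{\mathrm{Gauss}}(T,w,s)$ be the supremum over those that are Gaussian, of any dimension.

**Theorem 4.6 (Critical number of extra observations).** *Fix $K\ge2$ and $\kappa$. Let $T\to\infty$, with $1\le w=w_T=o(T)$ and integers $s=s_T\ge0$. Then*

$$\mathcal W_{\mathrm{Gauss}}\to0\iff\frac{sT}{w^2}\to\infty,\qquad\qquad \mathcal W_{\mathrm{iid}}\to0\iff\frac sw\to\infty .$$

*If the corresponding ratio tends to zero, the worst-case risk tends to $(1-2\kappa)^2/12$.*

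## 5 CONCLUSION

Accurate localization within each mechanism does not imply accurate localization across mechanisms. For fixed $K$ in the model of Definition 3.1, the critical number of extra observations is of order $w^2/T$ for Gaussian mean shifts and $w$ in general. Our upper bounds use the priors and give consistency; they claim neither the oracle rate nor computational efficiency. Our Gaussian examples need dimension exponential in $T^2/w^2$. The smallest such dimension, and the optimal dependence on a growing $K$, remain open.

---

**Appendix organization.** Appendix A builds the basic Gaussian construction. Appendices B and C prove universality and the lower bounds. Appendix D proves the upper bounds, and Appendix E derives the thresholds.

We use three standard facts. The first is Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$. The second is $\mathrm{TV}(p^{\otimes d},q^{\otimes d})\le\sqrt d\,\|\sqrt p-\sqrt q\|_2$. The third is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5): if $\zeta\sim\mathcal N(0,I_d)$ is independent of $D$ and $0\le\varrho\le1$, then

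$$\mathrm{KL}\big(\mathrm{Law}(\varrho D+\sqrt{1-\varrho^2}\,\zeta)\,\big\|\,\mathcal N(0,I_d)\big)\le\varrho^2\,\mathrm{KL}\big(\mathrm{Law}(D)\,\big\|\,\mathcal N(0,I_d)\big). \tag{3}$$

## A A GAUSSIAN SEQUENCE THAT REVEALS ONLY A SUM

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $0<r\le1$, $0<\eta\le1/11$, $0\le s<\eta^2rT$, $n=T+s$, and $d\ge C_0e^{2/(\eta^2r)}$. There exist random vectors $\mathbf U$ and $\mathbf V\neq0$ in $\mathbb R^d$, and a function $\widehat a$ of $T^{-1}\sum_{t\le T}X_t$, as follows. For $a\in[-1,1]^n$, let $\mathbb P_a$ be the law of $X_t=\mathbf U+a_t\mathbf V+Z_t$, $t\le n$, with independent standard Gaussian $Z_t$. Then:*

*(i) For every value of $(\mathbf U,\mathbf V)$, $\ \mathbb E[(\widehat a-T^{-1}\sum_{t\le T}a_t)^2\mid\mathbf U,\mathbf V]\le r$.*

*(ii) If $\sum_{t\le n}a_t=\sum_{t\le n}a'_t$, then $\mathrm{TV}(\mathbb P_a,\mathbb P_{a'})\le8\eta$.*

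*Proof.* Set

$$h=\frac1{\eta^2r},\qquad\omega=\sqrt{hT},\qquad\gamma=e^{-h/2},\qquad\epsilon=\frac3{\gamma\omega\sqrt{rd}},\qquad b=\frac Th-s>0 .$$

Start with independent $U_j\sim\mathcal N(0,1/b)$ and $V_j=\epsilon\cos(\omega U_j)$. Put $c_0=\mathbb E\cos^2(\omega U_j)\ge1/2$. Since $\gamma\le2/h\le2r$, a large $C_0$ ensures $\omega\epsilon\le3\gamma/\sqrt{C_0r}\le\sqrt r/6$.

**Step 1: Reading the average.** Let $\bar X$ and $\bar a$ denote averages over $t\le T$, and define

$$\widehat a=\frac1{d\gamma\omega\epsilon c_0}\sum_{j=1}^d\sin(\omega\bar X_j).$$

Given $\mathbf U$, its variance is at most $1/(d\gamma^2\omega^2\epsilon^2c_0^2)\le4r/9$. Also $\mathbb E[\sin(\omega\bar X_j)\mid\mathbf U]=\gamma\sin(\omega U_j+\omega\bar aV_j)$. By Taylor's formula, $\mathbb E[\widehat a\mid\mathbf U]$ is within $\omega\epsilon$ of $A_0+\bar aA_1$, where

$$A_0=\frac{\sum_j\sin(\omega U_j)}{d\omega\epsilon c_0},\qquad A_1=\frac{\sum_j\cos^2(\omega U_j)}{dc_0}.$$

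We have $\mathbb EA_0^2\le4\gamma^2r/9$, $\mathbb EA_1=1$ and $\operatorname{Var}A_1\le1/d$. Hence the event

$$\mathcal E=\{|A_0|\le\sqrt r/3,\ |A_1-1|\le\sqrt r/6\}$$

fails with probability at most $4\gamma^2+36/(rd)\le5\eta^2$. On $\mathcal E$, the bias is at most $2\sqrt r/3$ and $\mathbf V\ne0$. We take the law of $(\mathbf U,\mathbf V)$ conditioned on $\mathcal E$, which proves (i).

**Step 2: Hiding the order in one coordinate.** We first work without conditioning on $\mathcal E$. Take as reference the law of $y=U\mathbf 1+z\in\mathbb R^n$, with $z$ standard Gaussian. One coordinate of the data has relative density

$$L_a=\mathbb E[\Lambda_a\mid y],\qquad\Lambda_a=\exp\{V\langle a,z\rangle-V^2\|a\|^2/2\}.$$

Put $u=V^2\|a\|^2$. Since $n\le2T$, we have $u\le\xi:=n\epsilon^2\le18\eta^2e^h/d\le1$. Gaussian integration gives

$$\mathbb E(\Lambda_a-1-V\langle a,z\rangle)^2=\mathbb E(e^u-1-u)\le\xi^2,$$

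$$\mathbb E(\Lambda_a-1)^4=\mathbb E(e^{6u}-4e^{3u}+6e^u-3)\le C\xi^2 .$$

Use $\sqrt L=1+(L-1)/2-(\sqrt L-1)^2/2$, the bound $|\sqrt L-1|\le|L-1|$, and conditional Jensen. This yields

$$\big\|\sqrt{L_a}-1-\tfrac12\mathbb E[V\langle a,z\rangle\mid y]\big\|_2\le C\xi .$$

If $a$ and $a'$ have equal sums, then $\langle a-a',z\rangle=\langle a-a',y\rangle$. This is a function of $y$ with $L^2$ norm at most $2\sqrt n$. Given $y$, the variable $U$ is Gaussian with variance $1/(n+b)=1/(T+T/h)$, so

$$|\mathbb E[V\mid y]|\le\epsilon\exp\Big\{-\frac{h^2}{2(h+1)}\Big\}\le\epsilon\gamma\sqrt e .$$

Therefore $\|\sqrt{L_a}-\sqrt{L_{a'}}\|_2\le\epsilon\gamma\sqrt{en}+C\xi$.

**Step 3: All coordinates.** For $C_0$ large, the total variation distance between the $d$-fold products is at most

$$3\eta\sqrt{en/T}+18C\eta^2e^h/\sqrt d\le7\eta+\eta^2 .$$

Conditioning on $\mathcal E$ moves each law by at most $5\eta^2$. The total is at most $7\eta+11\eta^2\le8\eta$. □

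## B UNIVERSALITY

### B.1 Proof of Theorem 4.1

**Step 1: An affine encoding.** Identify $\mathcal Y$ with $\{1,\dots,|\mathcal Y|\}$. Choose a prime $q>\max\{T,|\mathcal Y|\}$ and a positive integer $H$. For $u\in G$, independently draw $Y_u\sim\nu_u$, $c_u$ uniform on $\{1,\dots,q\}$, and $N_u$ uniform on $\{1,\dots,H\}$. Let $\Sigma(t)\in\mathbb Z^{|G|}$ list the numbers

$$Y_u+(t-u)c_u+qN_u,\qquad u\in G,$$

in a uniformly random order that does not depend on $t$. Each coordinate is a nonconstant affine function of $t$.

Fix $t\in G$. Modulo $q$, the entry $u=t$ equals $Y_t$, and the others are independent and uniform. Define a law $\mathsf S^0_y$ on $\mathbb Z^{|G|}$ as follows. Place $y$ at a uniformly random position and independent uniform elements of $\{0,\dots,q-1\}$ elsewhere. Then add an independent copy of $qN_u$ to each entry.

The quotient of $Y_u+(t-u)c_u$ on division by $q$ has absolute value at most $T$. Such a shift changes the law of $N_u$ by at most $T/H$ in total variation. Thus

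$$\mathrm{TV}\Big(\mathrm{Law}(\Sigma(t)),\sum_y\nu_t(y)\mathsf S^0_y\Big)\le T^2/H .$$

Now condition on the event that, for all distinct $t,u\in G$, the residue of entry $u$ at $t$ is outside $\mathcal Y$. This changes all laws by at most $T^2|\mathcal Y|/q$. Afterwards, $Y_t$ is always the only residue of $\Sigma(t)$ in $\mathcal Y$.

**Step 2: Gaussian realization.** Let $\Gamma=q(T+H+1)$. It bounds the entries of $\Sigma(t)$ for $0\le t\le T$, and those drawn from $\mathsf S^0_y$. For each coordinate $j$ of $\Sigma$, take an independent pair $(\mathbf U_j,\mathbf V_j)$ from Lemma A.1 with $s=0$. Define the $j$th blocks of the means by

$$\theta_{0,j}=\mathbf U_j+\frac{\Sigma_j(T)}\Gamma\mathbf V_j,\qquad\theta_{1,j}=\mathbf U_j+\frac{\Sigma_j(0)}\Gamma\mathbf V_j .$$

These differ. When $\tau=t$, the time average of the coefficient of $\mathbf V_j$ is $\Sigma_j(t)/\Gamma$, because $\Sigma_j$ is affine.

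**Step 3: Decoding and simulation.** Let $\mathsf D$ round $\Gamma\widehat a$ in each block and return the first residue in $\mathcal Y$, or $1$ if there is none. By Lemma A.1(i), under every task it returns $Y_t$ except with probability $4T\Gamma^2r$.

By Lemma A.1(ii), replacing each coefficient sequence by its time average changes the law of the data by at most $8T\eta$. Let $\mathsf S_y$ draw $\Sigma\sim\mathsf S^0_y$ and output a sequence with constant block means $\mathbf U_j+\Sigma_j\mathbf V_j/\Gamma$. Both distances in (1) are then at most

$$T^2|\mathcal Y|/q+T^2/H+4T\Gamma^2r+8T\eta .$$

Choose $q,H$ large and then $r,\eta$ small. None of these choices depends on $(\nu_t)$. □

### B.2 Proof of Corollary 4.3

**Upper bound.** Write $D_j$ for the $j$th labeled task and $\mathrm{MI}$ for mutual information. The difference $R_{\mathrm{PV},k}-R_{\mathrm{or}}$ is the mean squared difference between the conditional means of $\tau/T$ given $(\mathcal P^k,I)$ and given $\mathcal P^k$. By Pinsker's inequality, it is at most

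$$\tfrac12\mathrm{MI}(I;\tau\mid\mathcal P^k)\le\tfrac12\mathrm{MI}(I;D_{k+1}\mid D_{1:k}).$$

For conditionally i.i.d. tasks, the terms $\mathrm{MI}(I;D_{j+1}\mid D_{1:j})$ are nonincreasing and sum to at most $\log K$. This gives the bound.

**Lower bound.** Let $m=\lfloor\log_2K\rfloor$ and $\beta=1/\max\{m,k+1\}$. Take the type $i$ uniform on $\{0,1\}^m$. Consider an observation $(J,W)$, where $J$ equals each of $1,\dots,m$ with probability $\beta$ and equals $0$ otherwise. Set $W=T-\tau$ if $J\ge1$ and $i_J=1$, and $W=\tau$ otherwise. Given the type, this observation determines $\tau$.

With probability $m\beta(1-\beta)^k\ge m\beta/e$, the query has a nonzero $J$ that appears in no demonstration. Then $\tau$ is equally likely to be $W$ or $T-W$. So the Bayes risk is at least $v_Tm\beta/e$.

Apply Theorem 4.1 to each type with accuracy $\varepsilon/(k+1)$. Its last assertion gives the minimax bound. The laws $\mathsf S_y$ do not depend on the type. Hence any predictor for the Gaussian prompt can be run on a simulated prompt, with its risk changed by at most $\varepsilon$ after clipping to $[0,T]$. □

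## C LOWER BOUNDS WITH EXTRA OBSERVATIONS

*Proof of Theorem 4.4.* Write $n=T+s$.

**Step 1: A sufficient condition.** It suffices to construct two types and estimators $f_1,f_2$, based on $X_{1:T}$, such that:

- $f_i$ has mean squared error at most $w^2$ under every task of type $i$;
- $f_1+f_2$ is a constant, say $2t_0$;
- for each $t\in G$, the laws of $X_{1:n}$ given $(I,\tau)=(1,t)$ and $(2,T-t)$ are within $8\eta$ in total variation.

The first property is the minimax bound in (2). For the last bound in (2), note that every real $g$ satisfies

$$\tfrac12(g-t)^2+\tfrac12(g-T+t)^2\ge(t-T/2)^2 .$$

Integrate this against the common part of the two laws and average over $t$.

Given one demonstration with label $t$, select the estimator closer to $t$, apply it to the query, and clip to $[0,T]$. A wrong selection requires $|f_I-t|\ge|t-t_0|$. Its probability is therefore at most

$$\frac1{|G|}\sum_{t\in G}\min\Big\{1,\frac{w^2}{(t-t_0)^2}\Big\}\le\frac{4w+1}{|G|}.$$

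This gives the middle bound in (2).

**Step 2: Gaussian types.** Apply Lemma A.1 with $r=w^2/T^2$, and put $c=T/n$. Let the coefficient $a_t$ step from $1$ to $0$ under type 1, and from $c-1$ to $c$ under type 2. Its averages over the first $T$ times are $\tau/T$ and $c-\tau/T$, so we take $f_1=T\widehat a$ and $f_2=cT-f_1$. Its sums over all $n$ times are $\tau$ and $T-\tau$, so Lemma A.1(ii) gives the third property.

**Step 3: Finite-alphabet types.** Let $b=\lfloor w/2\rfloor+1$. Draw a uniform residue $\xi$ modulo $b$, and let $F(u)$ be the largest integer at most $u$ with that residue. Independently draw a uniform $M$-element subset $H$ of the identifiers $\{1,\dots,2M\}$, where $M$ is large.

For each set $A$ of $T$ identifiers, put $y_A=F(|A\cap H|)$ under type 1 and $y_A=F(T-|A\cap H|)$ under type 2. These values lie in $\{-T,\dots,T\}$, which we identify with $\mathbb Z_{2T+1}$. Independently for each $A$, draw shares $(z_{A,j})_{j\in A}$ in this group, uniformly subject to having sum $y_A$. Any proper subset of these shares is i.i.d. uniform.

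The symbol of identifier $j$ is $(j,(z_{A,j})_{A\ni j})$. Let $P$ be uniform on the symbols of $H$, and $Q$ uniform on the symbols of its complement. The set of all possible symbols is finite, so it embeds in $\mathbb R$.

Among $n$ observations, an identifier repeats with probability at most $n^2/M$. If the first $T$ identifiers are distinct and form the set $A$, let $f_1$ be the sum of their shares for $A$. Otherwise let $f_1=T/2$. Put $f_2=T-f_1$. Under each task of type $i$, the mean squared error of $f_i$ is at most $(b-1)^2+T^2n^2/M\le w^2$ for large $M$.

Given no repetition, the identifier sequence is a uniform injective sequence, independent of $\xi$. The law of the observed shares depends only on those $y_A$ for which $A$ is entirely observed. For these sets, $|A\cap H|\in[\tau-s,\tau]$. So under both $(1,t)$ and $(2,T-t)$, all relevant arguments of $F$ lie in $[t-s,t+s]$.

The function $F$ is constant on this interval except with probability at most $2s/b\le4\eta$. When it is constant and no identifier repeats, the two conditional laws agree. Their total variation distance is thus at most $4\eta+2n^2/M\le8\eta$ for large $M$. □

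## D UPPER BOUNDS WITH EXTRA OBSERVATIONS

This appendix proves Theorem 4.5. Constants depend only on $\kappa$, and $x_0$ is taken sufficiently small. Let $f_i(X_{1:T})=\mathbb E[\tau\mid X_{1:T},I=i]$, so that $\mathbb E(f_I-\tau)^2\le w^2$. Randomized estimators may be used, since they cannot beat the Bayes risk.

### D.1 Reduction to Window Tests

The assumptions give $T\ge x^{-10}$, so $\Delta=\lfloor xT\rfloor\ge xT/2$. Divide $G$ into at most $2/x$ intervals of $\Delta$ points, called cells, and a remainder of fewer than $\Delta$ points.

For a cell $\Omega$, let $W_0$ and $W_1$ be the $\Delta$ indices immediately before and after it. Its window is $W=W_0\cup\Omega\cup W_1\subset\{1,\dots,T\}$. If $\tau\in\Omega$, then $W_0$ is entirely pre-change and $W_1$ is entirely post-change.

We will construct a test for each pair $(i,\Omega)$ with two properties.

- **Level.** Under any task with $\tau\notin W$, it rejects with probability at most $2x^3$.
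- **Power.** The overall probability that $\tau$ lies in some cell $\Omega$ and test $(I,\Omega)$ accepts is at most $Cx$.

Output a point in any cell with a rejecting test, or $T/2$ if there is none. A false rejection has probability at most $K(2/x)(2x^3)\le4x$. The remainder of $G$ has probability at most $Cx$. Thus the error is at most $2\Delta$ except with probability $Cx$, and $R^{+s}\le Cx$.

### D.2 A Common-Noise Lemma

The next lemma says that a Gaussian observation which looks like noise can rarely single out a label that was unlikely before it was seen.

**Lemma D.1.** *Let $(V,J,M)$ be random, with $J$ an integer and $M$ a Euclidean vector. Let $B=M+Z$, where $Z$ is an independent standard Gaussian. Write $p(j\mid V)=\Pr(J=j\mid V)$, and let $\lambda(V,\cdot)$ be the conditional density of $B$ given $V$, relative to the standard Gaussian. Suppose that $\Pr(|\widehat J(V,B)-J|>1)\le\epsilon$ for some function $\widehat J$. Then, for all $A,\beta>0$,*

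$$\Pr\{\lambda(V,B)\le A,\ p(J\mid V)<\beta\}\le5\beta+\sqrt{2A\epsilon}.$$

*Proof.* Draw a conditionally independent copy $(J',M')$ of $(J,M)$ given $V$, with $Z$ independent of all these variables. Let $E$ be the event in the statement and $c=\Pr(E)$. Define $E'$ in the same way from $(J',M')$, using the *same* $Z$. The two events are conditionally i.i.d. given $(V,Z)$, so $\Pr(E\cap E')\ge c^2$.

Given $(V,J,M,Z)$, the label $J'$ has law $p(\cdot\mid V)$. On $E'\cap\{|J-J'|\le2\}$, it takes one of at most five values, each of mass below $\beta$. Hence $\Pr(E\cap E',\,|J-J'|\le2)\le5\beta c$.

If $|J-J'|>2$, then $\widehat J(V,M+M'+Z)$ is at distance more than one from $J$ or from $J'$. Given $(V,J,M)$, the vector $M'+Z$ has density $\lambda(V,\cdot)$, which is at most $A$ on $E'$. Therefore

$$\Pr\{E',\ |\widehat J(V,M+M'+Z)-J|>1\}\le A\Pr\{|\widehat J(V,M+Z)-J|>1\}\le A\epsilon .$$

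The same holds with the copies exchanged. Thus $c^2\le5\beta c+2A\epsilon$, which gives the claim. □

### D.3 Gaussian Tests

By discarding observations, we may assume $s=\lceil x^{-14}w^2/T\rceil$. Set

$$A=x^{-3},\qquad\beta=x,\qquad b=\lceil wx^{-3}\rceil,\qquad h=\lceil bx^{-2}\rceil,\qquad\varrho=\frac{\sqrt3\,(s+h)}{\sqrt{s\Delta}} .$$

Then $1\le s\le4x^5\Delta<\Delta$ and $h\le4wx^{-5}\le\Delta$. It follows that $\varrho\le14x^{3/2}<1$.

Fix $(i,\Omega)$. Except when checking the level, all probabilities in Steps 1–5 are conditional on $I=i$ and $\tau\in\Omega$.

**Step 1: The test.** Let $W^-$ be $W$ without its last $s$ indices. Let $O$ collect the entries of $X_{1:T+s}$ outside $W$. Define

$$V=\Big(O,\sum_{t\in W}X_t\Big),\qquad V^-=\Big(O,\sum_{t\in W^-}X_t\Big).$$

Let $B$ and $B^-$ be the orthogonal projections of $X_W$ and $X_{W^-}$ onto the sequences with sum zero. Then $B=M+Z$, where $M$ is determined by the task, and $Z$ is standard Gaussian on that subspace and independent of $V$ and the task. The same holds for $B^-$ and $V^-$.

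Using a regular conditional law of $M$ given $V$, define

$$\lambda(v,y)=\mathbb E\big[\exp\{\langle M,y\rangle-\|M\|^2/2\}\mid V=v\big],$$

and define $\lambda^-$ likewise. The test rejects if $\lambda(V,B)>A$ or $\lambda^-(V^-,B^-)>A$.

If the mean is constant on $W$, then $B$ is standard Gaussian and independent of $V$, so $\mathbb E\lambda(V,B)=1$. The same holds for $\lambda^-$. By Markov's inequality, the level is at most $2/A=2x^3$.

**Step 2: Reduction to a short list.** Deleting $W\setminus W^-$ leaves a length-$T$ sequence from the same task. Let $\widehat\tau$ be $f_i$ applied to it. This is a function of $(V^-,B^-)$, and also of $(V,B)$. Put

$$J=\lfloor\tau/b\rfloor,\qquad\widehat J=\lfloor\widehat\tau/b\rfloor,\qquad\epsilon_{i,\Omega}=\Pr(|\widehat\tau-\tau|>b).$$

Define a list of at most $1/\beta$ labels, and an event, by

$$\mathcal L(v)=\{j:\Pr(J=j\mid V^-=v)\ge\beta\},\qquad E=\{\lambda(V,B)\le A,\ p(J\mid V)\ge\beta\}.$$

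Applying Lemma D.1 to both $(V,B)$ and $(V^-,B^-)$ gives

$$\Pr(\text{accept})\le10\beta+2\sqrt{2A\epsilon_{i,\Omega}}+\Pr\{E,\ J\in\mathcal L(V^-)\}. \tag{4}$$

**Step 3: Simulating a shifted change point.** Let $N=3\Delta$, and let $\bar X_0,\bar X_1$ be the averages over $W_0,W_1$. For integers $0\le\ell<h$, write

$$S_\ell:=\sum_{t\in W}X_t+\ell\bar X_0-(s+\ell)\bar X_1=\frac{N-s}N\sum_{t\in W}X_t+\sum_{t\in W}g_{\ell,t}X_t .$$

Here $g_\ell\ne0$ is the zero-sum projection of $\{\ell\mathbf 1_{W_0}-(s+\ell)\mathbf 1_{W_1}\}/\Delta$. Put $\sigma^2=s(N-s)/N\ge2s/3$. Since $\|g_\ell\|^2\le2(s+h)^2/\Delta$, we have $\varrho_\ell:=\|g_\ell\|/\sigma\le\varrho$. Define

$$\zeta=\frac{s\bar X_1-\sum_{t\in W\setminus W^-}X_t}{\sqrt{s-s^2/\Delta}},\qquad V_\ell=\Big(O,\ S_\ell+\sigma\sqrt{1-\varrho_\ell^2}\;\zeta\Big).$$

The vector $\zeta$ is a normalized contrast within $W_1$. It is standard Gaussian and independent of the task, $\bar X_1$, and the observations outside $W_1$, taken jointly. Since $M$ is constant on $W_1$, the value $\lambda(V,B)$ depends on $X_{W_1}$ only through $\bar X_1$. So $\zeta$ is independent of $(V,J,\mathbf 1_E,S_\ell)$.

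We record two properties. First, $\|g_0\|^2=s^2/\Delta-s^2/N$, so $\sigma^2(1-\varrho_0^2)=s-s^2/\Delta$ and $V_0=V^-$.

Second, let $a$ be the number of pre-change indices in $W$. Given the task, the last component of $V_\ell$ is independent of $O$ and has law

$$\mathcal N\big((a+\ell)\theta_0+(N-s-a-\ell)\theta_1,\ (N-s)I_d\big).$$

The law of $(\theta_0,\theta_1,O)$ does not depend on $\tau\in\Omega$. Hence the law of $V_\ell$ given $\tau=t$ depends only on $t+\ell$. Call it $\mu_{t+\ell}$.

**Step 4: The list rarely survives a random shift.** The sum $t+\ell$ takes at most $2\Delta$ values. For each $v$, at most $b/\beta$ integers $t$ have $\lfloor t/b\rfloor\in\mathcal L(v)$. Grouping terms by $t+\ell$ gives

$$\frac1h\sum_{\ell<h}\Pr\{J\in\mathcal L(V_\ell)\}=\frac1{h\Delta}\sum_{\ell<h}\sum_{t\in\Omega}\mu_{t+\ell}\{v:\lfloor t/b\rfloor\in\mathcal L(v)\}\le\frac{2b}{\beta h}\le2x. \tag{5}$$

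**Step 5: On $E$, the shift is almost invisible.** Condition on a value of $(V,J)$ with $\pi:=\Pr(E\mid V,J)>0$. The conditional density of $B$ is at most $\lambda(V,\cdot)/p(J\mid V)$. After further conditioning on $E$, it is at most $A/(\beta\pi)$.

The same bound holds for the density of $D_\ell=\sum_tg_{\ell,t}B_t/\|g_\ell\|$ relative to $\mathcal N(0,I_d)$. The relative entropy of $D_\ell$ is therefore at most $\log\{A/(\beta\pi)\}$. The last component of $V_\ell$ equals

$$\frac{N-s}N\sum_{t\in W}X_t+\sigma\Big(\varrho_\ell D_\ell+\sqrt{1-\varrho_\ell^2}\;\zeta\Big),$$

and its first term is fixed by $V$. By (3) and Pinsker's inequality, the bracket is within $\varrho\sqrt{\tfrac12\log\{A/(\beta\pi)\}}$ of $\mathcal N(0,I_d)$ in total variation. This holds for every $\ell$, including $\ell=0$.

Apply the triangle inequality, multiply by $\pi$, use $\pi^2\log(1/\pi)\le1$, and average over $(V,J)$. We obtain

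$$\Pr\{E,\ J\in\mathcal L(V_0)\}\le\Pr\{J\in\mathcal L(V_\ell)\}+\varrho\sqrt{2\log(3A/\beta)}. \tag{6}$$

**Step 6: Power.** The last term of (6) is at most $Cx$. Average (6) over $\ell$ and combine it with (4) and (5). This gives

$$\Pr(\text{accept}\mid I=i,\tau\in\Omega)\le Cx+2\sqrt{2A\epsilon_{i,\Omega}} .$$

By Markov's inequality, $\sum_{i,\Omega}\Pr(I=i,\tau\in\Omega)\,\epsilon_{i,\Omega}\le w^2/b^2\le x^6$. Jensen's inequality now gives the power property, proving Theorem 4.5(a). □

### D.4 Tests for General Segment Laws

Put $b=\lceil w/x\rceil$ and $m=\lceil3\log_2(1/x)\rceil$. For small $x_0$, we have $6bm\le s$ and $6bm\le\min\{\Delta,x^2|G|\}$.

**Step 1: The test.** Fix $(i,\Omega)$. Reserve disjoint blocks $H_{0,1},\dots,H_{0,m}\subset W_0$ and $H_{1,1},\dots,H_{1,m}\subset W_1$, each of $3b$ indices. Delete them from $X_{1:T+s}$, and let $X^\circ$ be the first $T$ remaining observations.

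Draw an independent uniform residue modulo $b$, and let $F(u)$ be the largest integer at most $u$ with that residue. Put $\widehat z=F(f_i(X^\circ))-b$.

For an integer $z$ and a reserved block $H$, overwrite positions $z+1,\dots,z+3b$ of $X^\circ$ with $X_H$. Let $g(z,H)$ be $f_i$ applied to the result, or $0$ if those positions are out of range. The test rejects if

$$g(\widehat z,H_{0,j})>g(\widehat z,H_{1,j})\qquad\text{for all }j\le m .$$

**Step 2: Level.** Suppose $\tau\notin W$. Given the task, $X^\circ$ and $F$, the $2m$ blocks are i.i.d. The comparisons are then independent, and each holds with probability at most $1/2$. The level is at most $2^{-m}\le x^3$.

**Step 3: Power.** Suppose $I=i$ and $\tau\in\Omega$. Then $X^\circ$ has its change at $\tau^\circ=\tau-3bm$. If $|f_i(X^\circ)-\tau^\circ|\le b$, then $\widehat z$ is one of

$$z_a=F(\tau^\circ)-ab,\qquad a=0,1,2 .$$

Each $z_a$ is determined by $(\tau,F)$ and satisfies $z_a\le\tau^\circ<z_a+3b$. Overwriting at $z_a$ therefore produces a sequence with the same segment laws. Its change is at $z_a+3b$ for a left block, and at $z_a$ for a right block.

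The test thus rejects whenever $f_i$ errs by at most $b$ on $X^\circ$ and on all $6m$ overwritten sequences. Each of these sequences has its change at $\tau-\delta$, where $|\delta|\le6bm$. The shift $\delta$ is independent of the type and task, because $\tau^\circ-F(\tau^\circ)$ is uniform on $\{0,\dots,b-1\}$ given them.

Such a shift moves the uniform law on $G$ by at most $x^2$ in total variation. Averaged over types and cells, each of the $6m+1$ errors therefore has probability at most $w^2/b^2+x^2\le2x^2$. Their union has probability at most $Cx$, proving Theorem 4.5(b). □

## E CONSISTENCY THRESHOLDS

*Proof of Theorem 4.6.* Suppose that the relevant ratio tends to infinity. For every fixed small $x$, the assumptions of Theorem 4.5 eventually hold. So the worst-case risk tends to zero.

Suppose that the ratio tends to zero. For every fixed $\eta\le1/11$, Theorem 4.4 eventually applies. Since always $R^{+s}\le v_T$, the worst-case risk tends to $(1-2\kappa)^2/12$.

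Finally, suppose that the ratio is bounded along a subsequence. Take $\eta=1/11$. Choose a constant $L\ge1$ so that, along this subsequence, Theorem 4.4 eventually applies with $Lw$ in place of $w$.

Modify each type of that model by appending a coordinate with independent standard Gaussian noise. With probability $1/(2L^2)$, this coordinate has mean zero throughout. Otherwise its mean steps from $\Theta$ to $2\Theta$ at $\tau$. For fixed $T$, as $\Theta\to\infty$, it reveals which case occurred, and reveals $\tau$ in the second case, with probability tending to one. Thus $R_{\mathrm{or}}\le w^2/T^2$ for large $\Theta$.

In the first case the new coordinate is uninformative, so $R^{+s}\ge(1-8\eta)v_T/(2L^2)$. The worst-case risk therefore does not tend to zero. □
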